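\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\allowdisplaybreaks

\begin{document}

\title{Distribution-free Inference for Random Networks with Changepoints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Changepoint tests for growing networks are calibrated under a specific attachment rule, so a rejection may only mean that the rule is wrong. We show that this happens. For degree exponents between $2$ and $3$, an arbitrarily small hidden fitness makes the likelihood ratio test for affine preferential attachment reject with probability tending to one, although nothing has changed. We then construct a test that assumes no attachment rule. Its level is guaranteed at every sample size, for every tree whose nodes attract links according to independent copies of an arbitrary point process on an unobserved time scale. The test uses only the order of the edges and runs online in linear time. Under preferential attachment with unknown attachment function, fitness and aging, it detects a change of size $\Delta$ in a network of size $n$ within $O(\Delta^{-2}\log(n\Delta^2))$ edges, once $n\Delta^2$ exceeds a constant. This order cannot be improved even when the network is known to be affine and both parameters are given. The method extends to multiple changepoints. Finally, under mild regularity conditions, we show that a change can be detected without a model if and only if it is not a reparametrization of time.
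\end{abstract}

\section{Introduction}

When a network is observed as it grows, a basic question is whether the rules of growth stayed the same. A news story may alter which accounts are retweeted, and a new recommendation algorithm may alter how much popularity is rewarded. The question is delicate because a growing network does not look stationary even under fixed rules. Hubs emerge, old nodes fade, and attractive nodes slowly gain a larger share of the links. A changepoint test has to separate these effects from a change in the rules, and the analyst rarely knows what the rules are.

The problem has mostly been studied for preferential attachment (PA) networks \cite{BA}. Consistent estimators of the location of a change were given in \cite{BJN} and, for general attachment functions, in \cite{BBC}. Cirkovic, Wang and Zhang \cite{CWZ} asked how to decide whether there is a change at all, and derived likelihood ratio and score tests under affine PA. For the same model, \cite{Bet,Du,Kad} determine how late a change can occur and still be detected. Related methods treat time-varying mixtures of attachment rules \cite{Arnold} and a single anomalous node \cite{Liang}, and \cite{Falk} proposes a diagnostic for time dependence. To our knowledge, all available guarantees on the level of a test assume a parametric attachment rule. In particular, they exclude unobserved fitness \cite{BB} and aging \cite{GHW}.

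PA networks have long range dependence, and \cite{CWZ} shows that likelihood methods withstand it when the model is correct. Our first result, Theorem~\ref{thm:spurious}, shows that this can fail under the slightest misspecification. If the degree exponent lies in $(2,3)$ and the nodes have hidden fitnesses $1\pm\varepsilon$, then the likelihood ratio statistic grows at least like a power of the network size in the absence of any change.

Our main result is that the attachment rule can be removed from the problem altogether, at no cost in the rate of detection. The null hypothesis is that the network is the family tree of a Crump--Mode--Jagers (CMJ) branching process with an arbitrary reproduction law, observed only through the order of births. The test rests on the following symmetry:
\begin{center}
\emph{the second child of a node's first child and the first child of its second child\\ have the same distribution of birth time.}
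\end{center}
We use it to extract a sequence of exactly independent fair signs from the edge list (Theorem~\ref{thm:signs}). A change in the attachment function biases the signs immediately. The resulting detection delay (Theorem~\ref{thm:delay}) matches, up to a constant factor, a lower bound for procedures that know the model completely (Theorem~\ref{thm:lower}).

A network may also change several times, or gradually. Restarting the test after each alarm recovers the number and locations of well separated changepoints (Corollary~\ref{cor:multiple}). For general alternatives, Theorem~\ref{thm:complete} identifies the only obstruction to distribution-free detection, which is a change that speeds up or slows down all nodes together.

Several ingredients have earlier sources. Confusion between long memory and changepoints is familiar in time series \cite{Berkes}, and the fluctuations behind Theorem~\ref{thm:spurious} are those of branching processes with a large second eigenvalue \cite{Janson}. Our test starts from the coming generation of a CMJ process \cite{Nerman}. The use of commutativity and of the quadruple condition to check for a hidden additive scale comes from measurement theory \cite{Debreu,Narens}. The thresholds are of the multiscale type of \cite{DS}, and the lower bound follows the change of measure approach of \cite{Lai}. Exact tests based on the order of events in a tree exist when all lineages branch at the same rate \cite{Ford}, and distribution-free change detection is well developed for exchangeable data \cite{BR}. Neither setting includes PA networks.

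Section~\ref{sec:model} introduces the models and shows how spurious changepoints arise. Section~\ref{sec:single} constructs the test and establishes its level and optimal delay. Multiple and general changes are treated in Section~\ref{sec:multiple}, and Section~\ref{sec:conclusion} discusses limitations. The longer proofs are in the appendix.

\section{Growing network models}\label{sec:model}

\subsection{Preferential attachment}

As in \cite{CWZ}, the network starts with nodes $1$ and $2$ joined by two edges. Each node $k\geq 3$ attaches to one earlier node $v_k$, its parent. The data are the edge list $(v_3,\dots,v_n)$. Let $D_v(k)$ be the degree of $v$ when there are $k$ nodes. The degrees sum to $2k$, and the degree of a node $v\geq3$ is one plus its number of children. We write $v[i]$ for the $i$-th child of $v$, and $v[i,j]$ for the $j$-th child of $v[i]$.

In the affine model PA$(\delta)$, $\delta>-1$, node $k$ chooses $v$ with probability
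\[
\frac{D_v(k-1)+\delta}{(2+\delta)(k-1)}.
\]
The limiting degree distribution has power-law exponent $3+\delta$.

\subsection{A null hypothesis without an attachment rule}

A \emph{life} is a nondecreasing sequence $X=(X_1,X_2,\dots)$ with values in $(0,\infty]$. Each node $v$ has an unobserved birth time $\sigma_v$ and a life $X_v$. Its child $v[i]$ is born at time $\sigma_v+X_{v,i}$, or never if $X_{v,i}=\infty$. As usual, a life is assigned to every potential descendant, whether or not it is born. Nodes are labelled in order of birth, and we always assume that, apart from the two initial nodes, simultaneous births have probability zero. If growth stops, all statements refer to the edges that exist.

For $m\geq2$, let $\HH_m$ be the $\sigma$-field generated by the birth times and the complete lives of nodes $1,\dots,m$. The hypothesis of no change after node $m$ is
\begin{equation}\label{eq:null}
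H_0(m):\quad\text{given $\HH_m$, the lives of all other nodes are i.i.d.\ with some law $Q$.}
\end{equation}
Nothing is assumed about $Q$ or about the first $m$ nodes.

Suppose that new nodes choose $v$ with probability proportional to $f(D_v,\eta_v)$, where $f$ is any positive function and the $\eta_v$ are hidden i.i.d.\ traits. This model satisfies \eqref{eq:null}: let a node of degree $j$ wait an exponential time of rate $f(j,\eta_v)$ for its next child \cite{RTV}. Thus $H_0(m)$ contains affine, sublinear and superlinear PA, with additive or multiplicative fitness of any distribution. It also allows nodes that age, die, or receive links in self-exciting bursts. No Malthusian parameter or limiting degree distribution need exist.

\subsection{Likelihood inference and spurious changepoints}

Fix a parameter interval $[\delta_-,\delta_+]\subset(-1,\infty)$. Up to a constant, the affine log-likelihood of the edges in $(a,b]$ is
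\[
\ell_{(a,b]}(x)=\sum_{\max(a,2)<k\leq b}\log\frac{D_{v_k}(k-1)+x}{2+x}.
\]
With maxima taken over $[\delta_-,\delta_+]$, the likelihood ratio statistic for a change at $k$ is
\[
-2\log\Lambda_k=2\left(\max\ell_{(0,k]}+\max\ell_{(k,n]}-\max\ell_{(0,n]}\right).
\]
It is shown in \cite{CWZ} that its maximum over $\gamma n\leq k\leq(1-\gamma)n$ converges in distribution under PA$(\delta)$. The test rejects when this maximum exceeds a fixed quantile of the limit.

Now give each node an independent hidden fitness $\eta_v$, equal to $1-\varepsilon$ or $1+\varepsilon$ with equal probabilities, and let new nodes choose $v$ with probability proportional to $\eta_v(D_v+\delta)$. This network has no changepoint. Let $\lambda>\mu$ be the roots of
\begin{equation}\label{eq:roots}
(z-1)^2-(1+\delta)(z-1)-(2+\delta)\varepsilon^2=0,
\end{equation}
and put $\rho=\mu/\lambda$. As $\varepsilon\to0$, we have $\rho\to1/(2+\delta)$.

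\begin{theorem}\label{thm:spurious}
Let $\delta\in(-1,0)$ and $\delta_-<\delta<\delta_+$. For every sufficiently small $\varepsilon>0$ we have $\rho>1/2$, and for each $t\in(0,1)$ there is an almost surely positive random variable $\zeta$ such that
\[
\PP\left(-2\log\Lambda_{\lfloor nt\rfloor}\geq\zeta\, n^{2\rho-1}\right)\to1.
\]
In particular, the likelihood ratio test rejects with probability tending to one.
\end{theorem}

The proof is in Appendix~\ref{app:spurious}. The fitnesses of the earliest nodes leave a trace of order $n^\rho$ in the degree counts. This exceeds the noise level $\sqrt n$, and the test reads its slow decay as a change in $\delta$. The effect may need a large $n$ to appear when $\varepsilon$ is small, but no fixed critical value removes it.

\section{Changepoint detection}\label{sec:single}

\subsection{Fair signs from the edge list}

Fix $2\leq m<n$. Call a node $a>m$ a \emph{starter} if its parent is at most $m$. When a starter arrives, the statistician gives it an independent uniform sign $\kappa_a\in\{-1,+1\}$. For each $j\geq2$, this sign selects a \emph{route} from $a$ to one of its grandchildren. The route ends at $a[1,j]$ if $\kappa_a=+1$, and at $a[j,1]$ if $\kappa_a=-1$. For each arriving node $k$, set
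\[
Z_k^{(j)}=
\begin{cases}
\kappa_a&\text{if $k$ is the endpoint of the route of a starter $a$,}\\
0&\text{otherwise.}
\end{cases}
\]
The nonzero values of $Z^{(j)}_k$, $k\leq n$, listed in order, form the \emph{$j$-th sign sequence}. It can be computed from the edge list without knowing any birth time.

\begin{theorem}\label{thm:signs}
Under $H_0(m)$, for every $j\geq2$, the $j$-th sign sequence is an initial segment of a sequence of independent uniform signs.
\end{theorem}

\begin{proof}
List the children of nodes $1,\dots,m$ born after $\sigma_m$ in order of birth, as $a_1,a_2,\dots$. Their positions in the family tree and their birth times are $\HH_m$-measurable, although their labels are not. Only the first $n$ can matter. Let $T_i\leq\infty$ be the birth time of the endpoint of the route of $a=a_i$. Then
\[
T_i-\sigma_a=
\begin{cases}
X_{a,1}+X_{a[1],j}&\text{if }\kappa_a=+1,\\
X_{a,j}+X_{a[j],1}&\text{if }\kappa_a=-1.
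\end{cases}
\]
In each line the two terms come from different lives. Both sums are therefore distributed as $X_1+X_j'$, where $X$ and $X'$ are independent with law $Q$. No starter descends from another, so different routes use different lives. Hence, given $\HH_m$ and the signs, the $T_i$ are independent, with laws that do not depend on the signs.

It follows that the signs are independent of $\HH_m$ and $(T_i)$ jointly. They remain independent and uniform when those with $T_i<\infty$ are sorted by $T_i$. Extend the sorted list by further independent signs. Since labels follow the order of birth, the observed sequence consists of the signs with finite $T_i\leq\sigma_n$, which form an initial segment.
\end{proof}

The same proof applies to any $\HH_m$-measurable subset of the starters.

\subsection{A finite-sample test}

The length of the observed segment may depend on the signs, so we use thresholds that hold uniformly along the sequence. A \emph{dyadic block} of length $r$ is a set of positions $\{(i-1)r+1,\dots,ir\}$, where $r$ is a power of two. For a level $\alpha\in(0,1)$, put
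\[
b_j(r)=\sqrt{2r\log\frac{2^{j+1}n^2}{\alpha r^2}}.
\]
The \emph{alarm time} $\nu$ is the first $k\leq n$ whose arrival completes, for some $j\geq2$, a dyadic block of the $j$-th sign sequence with absolute sum at least $b_j(r)$, where $r$ is its length. If there is no such $k$, set $\nu=\infty$. The \emph{sign test} rejects when $\nu\leq n$.

\begin{corollary}\label{cor:level}
Under $H_0(m)$, we have $\PP(\nu\leq n)\leq\alpha$ for all $m$, $n$ and $Q$.
\end{corollary}

\begin{proof}
The first $n$ positions contain at most $n/r$ dyadic blocks of length $r$. By Theorem~\ref{thm:signs} and Hoeffding's inequality,
\[
\PP(\nu\leq n)\leq\sum_{j\geq2}\ \sum_{r=2^l\leq n}\frac nr\cdot\frac{2\alpha r^2}{2^{j+1}n^2}\leq\sum_{j\geq2}\alpha2^{1-j}=\alpha.\qedhere
\]
\end{proof}

A new node enters at most one sign sequence, determined by its own birth rank and that of its parent. The whole procedure thus takes $O(n)$ operations.

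The guarantee also covers some networks that are not trees. In the directed PA model of \cite{Wan}, an edge to an existing node comes from a new node with a fixed probability. Let each node receive edges at a rate equal to its in-degree plus the offset, and call a new node a child of $v$ if it enters by sending an edge to $v$. The descendants of the first $m$ nodes then have i.i.d.\ lives, and the proofs above apply unchanged.

\subsection{Detection delay}\label{sec:delay}

To study power we consider PA with unknown attachment function, fitness and aging. Each node $v$ carries hidden functions $(f_{v,j})_{j\geq1}$. At degree $j$ and age $u$, it gains a child at rate $f_{v,j}(u)$. For a constant $L\geq1$, we assume that
\begin{equation}\label{eq:regular}
L^{-1}\leq f_{v,j}(u)\leq Lj,\qquad u\mapsto f_{v,j}(u)\text{ is monotone and right-continuous.}
\end{equation}
The state at time $\sigma_m$, including the functions of the first $m$ nodes, is arbitrary subject to \eqref{eq:regular}. Later nodes draw their families of functions independently from a common unknown law.

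A \emph{change at $\tau$} multiplies the rate of every node of degree $j$ by $\theta_j$ from time $\sigma_\tau$ on, where
\begin{equation}\label{eq:change}
\theta_1=1,\qquad L^{-1}\leq\theta_j\leq L.
\end{equation}
Without aging, $\theta_1=1$ is only a normalization, since a common factor does not affect the edge list. For a fixed $J\geq2$, the \emph{size} of the change is
\[
\Delta=\max_{j\leq J}|\theta_j-1|.
\]
The test does not use $L$, $J$ or $\Delta$. A change from PA$(\delta_1)$ to PA$(\delta_2)$, the alternative of \cite{CWZ}, corresponds to $f_{v,j}=j+\delta_1$ and
\begin{equation}\label{eq:affine}
\theta_j=\frac{(j+\delta_2)(1+\delta_1)}{(j+\delta_1)(1+\delta_2)},\qquad\text{so that}\quad\theta_2-1=\frac{\delta_1-\delta_2}{(2+\delta_1)(1+\delta_2)}.
\end{equation}

\begin{theorem}\label{thm:delay}
Fix $L$, $J$ and $\alpha,\beta,\gamma\in(0,1)$. There are constants $C_1$ and $C_2$, depending only on these, with the following property. Assume \eqref{eq:regular} and \eqref{eq:change}, with $m\geq\gamma n$, $\tau\geq m+\gamma n$ and $n\Delta^2\geq C_2$. Then
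\[
w(\Delta):=\left\lceil C_1\Delta^{-2}\log(n\Delta^2)\right\rceil\leq\gamma n,
\]
and, provided that $\tau+w(\Delta)\leq n$,
\[
\PP\left(\tau<\nu\leq\tau+w(\Delta)\right)\geq1-\alpha-\beta.
\]
\end{theorem}

The proof is in Appendix~\ref{app:delay}. At the moment of the change, order $n$ routes are one birth short of their endpoint, and the two kinds are finishing at the same total rate up to an error of order $\sqrt n$. The last birth on a route to $a[1,j]$ comes from a node of degree $j$, while the last birth on a route to $a[j,1]$ comes from a node of degree $1$. The change therefore multiplies the odds of a positive sign by $\theta_j$.

In particular, a change of fixed size is found within $O(\log n)$ edges, and changes of order $n^{-1/2}$ remain detectable. The next theorem shows that full knowledge of the model improves neither statement. Let $\PP_\infty$ be the law of the edge list under PA$(\delta_1)$, and let $\PP_\tau$ be its law when the nodes after $\tau$ use $\delta_2$.

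\begin{theorem}\label{thm:lower}
Let $\delta_1,\delta_2\in[\delta_-,\delta_+]$, $n\geq5$ and $y=n(\delta_1-\delta_2)^2$. There are constants $c,C>0$, depending only on $\delta_\pm$, such that the total variation distance between $\PP_\tau$ and $\PP_\infty$ is at most $(e^{Cy}-1)^{1/2}$ for every $\tau$. Moreover, if $y\geq2$, then every possibly randomized stopping time $\nu'$ of the edge list satisfies
\[
\min_{n/2\leq\tau\leq3n/4}\PP_\tau\left(\tau<\nu'\leq\tau+\frac{c\log y}{(\delta_1-\delta_2)^2}\right)\leq C\,y^{-1/4}\sqrt{\log y}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By \eqref{eq:affine}, $\Delta$ is of the order of $|\delta_1-\delta_2|$, so the two theorems match up to constants.

\section{Multiple changepoints and general alternatives}\label{sec:multiple}

\subsection{Restarting the test}

Since $H_0(m)$ allows an arbitrary past, the test can be restarted after each alarm, with fresh signs and with $m$ equal to the alarm time. Consider changes at $\tau_1<\dots<\tau_K$ of sizes $\Delta_1,\dots,\Delta_K$. Each multiplies the current rates by factors satisfying \eqref{eq:change}, and we assume that the rates satisfy \eqref{eq:regular} in every regime.

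\begin{corollary}\label{cor:multiple}
Suppose that $m\geq\gamma n$, $\tau_1\geq m+\gamma n$, $\tau_{i+1}\geq\tau_i+2\gamma n$, $\tau_K\leq(1-\gamma)n$, and $n\Delta_i^2\geq C_2$ for all $i$. With probability at least $1-(K+1)\alpha-K\beta$, the restarted test raises exactly $K$ alarms $\nu_1<\dots<\nu_K$, and
\[
0<\nu_i-\tau_i\leq w(\Delta_i),\qquad i=1,\dots,K.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:delay} applies to the first alarm. If the first $i$ alarms are as stated, then $\nu_i\leq\tau_i+\gamma n$. Condition on the state at time $\sigma_{\nu_i}$. For $i<K$, Theorem~\ref{thm:delay} applies with $m=\nu_i$ and $\tau=\tau_{i+1}$, since later changes do not affect the edges up to $\tau_{i+1}+\gamma n$. For $i=K$, Corollary~\ref{cor:level} bounds the probability of a further alarm by $\alpha$.
\end{proof}

\subsection{Which changes can be detected}

We now let the law of a life depend on the birth time in an arbitrary way. This covers gradual drifts, as well as changes in the fitness distribution or in the speed of aging. Shift time so that $\sigma_m=0$. Given $\HH_m$, each later node draws its life independently, from a law that depends only on its birth time. On a window $(0,T)$, these laws are described by
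\[
F_r(s;t_1,\dots,t_r)=\PP\left(\text{a node born at $s$ has its $i$-th child by time $t_i$, for all $i\leq r$}\right),
\]
where $0<s\leq t_i<T$. We assume that every $F_r$ is continuous and that $F_1(s;t)$ is strictly increasing in $t$. Jumps in the rates are allowed. The functions $F_r$ are fixed, while $m$ and the first $m$ nodes may depend on $n$.

We say that the mechanism is \emph{homogeneous up to a clock} if there is a continuous, strictly increasing $\varphi:(0,T)\to\mathbb R$ such that each $F_r(s;t_1,\dots,t_r)$ depends only on the differences $\varphi(t_i)-\varphi(s)$. For example, a surge of activity that accelerates all nodes alike leaves the mechanism homogeneous up to a clock.

The following test searches over all clocks. Put
\[
h_n=\lceil\sqrt n\,\rceil,\qquad r_n=\lceil\log n\rceil,\qquad e_n=\sqrt{\frac{32}{h_n}\log\frac{8n(h_n+1)^{r_n}}{\alpha}},
\]
so that $e_n\to0$. Cut the observed starters into consecutive groups of size $h_n$, discarding the remainder. Let $B^-$ and $B^+$ be the first and last labels of a group $B$. For $r\leq r_n$ and $\mathbf k\in\{m+1,\dots,n\}^r$, let $\hat F_B(\mathbf k)$ be the fraction of $a\in B$ such that $a[i]$ has label at most $k_i$ for all $i\leq r$.

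For a law $Q$ of lives, write $Q_r(\mathbf y)=Q(X_i\leq y_i\text{ for all }i\leq r)$. A \emph{fit} consists of such a law and numbers $x_{m+1}<\dots<x_n$ satisfying
\begin{equation}\label{eq:fit}
Q_r(x_{\mathbf k}-x_{B^+})-e_n\leq\hat F_B(\mathbf k)\leq Q_r(x_{\mathbf k}-x_{B^-})+e_n\quad\text{for all }B,r,\mathbf k.
\end{equation}
Here $x_{\mathbf k}-x$ denotes the vector $(x_{k_i}-x)_{i\leq r}$. The \emph{clock test} rejects if no fit exists.

\begin{theorem}\label{thm:complete}
The clock test has level $\alpha$ under $H_0(m)$, for all $m$, $n$ and $Q$. Under the alternatives above, the following hold.
\begin{itemize}
\item[(i)] If the mechanism is homogeneous up to a clock, then every test with level $\alpha$ under $H_0(m)$ rejects with probability at most $\alpha+\PP(\sigma_n\geq T)$.
\item[(ii)] Suppose that it is not homogeneous up to a clock. Suppose also that $\PP(\sigma_n>t)\to1$ for each $t<T$, and that in each open subinterval of $(0,T)$ at least $n^{2/3}$ starters are born, with probability tending to one. Then the clock test rejects with probability tending to one.
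\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:complete}. The extra term in (i) accounts for observations outside the window, and the conditions in (ii) say that the data cover the window. The condition on starters holds whenever $m\geq\gamma n$ and the first $m$ nodes have rates bounded below.

\section{Conclusion}\label{sec:conclusion}

Whether a growing tree has changed can be tested without knowing how it grows. The sign test has a guaranteed level under every time-homogeneous branching mechanism, including those for which the likelihood ratio test rejects with probability tending to one, and its delay has the optimal parametric order. The clock test shows that, under the conditions of Theorem~\ref{thm:complete}, reparametrizations of time are the only changes that escape distribution-free detection.

Several questions remain. Our optimality statement concerns rates. Only a fraction of the edges produce a sign, so the likelihood ratio test should have better constants when its model is correct, and we have not compared the two numerically. We also do not know an efficient algorithm for the clock test. Finally, the null hypothesis requires independent lives on a common time scale. It does not cover inherited fitness, aging measured in number of edges, or a fixed number of two or more edges per node. It would be interesting to find exact symmetries for these models.

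\begin{thebibliography}{99}

\bibitem{Arnold}
N.~A. Arnold, R.~J. Mondrag\'on, and R.~G. Clegg.
Likelihood-based approach to discriminate mixtures of network models that vary in time.
arXiv:1909.13253, 2019.

\bibitem{BBC}
S.~Banerjee, S.~Bhamidi, and I.~Carmichael.
Fluctuation bounds for continuous time branching processes and evolution of growing trees with a change point.
{\em The Annals of Applied Probability}, 33(4):2919--2980, 2023.

\bibitem{BA}
A.-L. Barab\'asi and R.~Albert.
Emergence of scaling in random networks.
{\em Science}, 286(5439):509--512, 1999.

\bibitem{Berkes}
I.~Berkes, L.~Horv\'ath, P.~Kokoszka, and Q.-M. Shao.
On discriminating between long-range dependence and changes in mean.
{\em The Annals of Statistics}, 34(3):1140--1165, 2006.

\bibitem{Bet}
G.~Bet, K.~Bogerd, R.~M. Castro, and R.~van~der Hofstad.
Detecting a late changepoint in the preferential attachment model.
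arXiv:2310.02603, 2023.

\bibitem{BJN}
S.~Bhamidi, J.~Jin, and A.~Nobel.
Change point detection in network models: Preferential attachment and long range dependence.
{\em The Annals of Applied Probability}, 28(1):35--78, 2018.

\bibitem{BR}
S.~Bhattacharyya and A.~Ramdas.
Optimal distribution-free sequential change detection with conformal martingales.
arXiv:2609.27179, 2026.

\bibitem{BB}
G.~Bianconi and A.-L. Barab\'asi.
Competition and multiscaling in evolving networks.
{\em Europhysics Letters}, 54(4):436--442, 2001.

\bibitem{CWZ}
D.~Cirkovic, T.~Wang, and X.~Zhang.
Likelihood-based inference for random networks with changepoints.
arXiv:2206.01076, 2022.

\bibitem{Debreu}
G.~Debreu.
Stochastic choice and cardinal utility.
{\em Econometrica}, 26(3):440--444, 1958.

\bibitem{DGL}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
{\em A Probabilistic Theory of Pattern Recognition}.
Springer, 1996.

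\bibitem{Du}
H.~Du, S.~Gong, and J.~Xu.
A proof of the changepoint detection threshold conjecture in preferential attachment models.
arXiv:2502.00514, 2025.

\bibitem{DS}
L.~D\"umbgen and V.~G. Spokoiny.
Multiscale testing of qualitative hypotheses.
{\em The Annals of Statistics}, 29(1):124--152, 2001.

\bibitem{Falk}
M.~Falkenberg et~al.
Identifying time dependence in network growth.
arXiv:2001.09118, 2020.

\bibitem{Ford}
D.~Ford, F.~A. Matsen, and T.~Stadler.
A method for investigating relative timing information on phylogenetic trees.
{\em Systematic Biology}, 58(2):167--183, 2009.

\bibitem{GV}
F.~Gao and A.~van~der Vaart.
On the asymptotic normality of estimating the affine preferential attachment network models with random initial degrees.
{\em Stochastic Processes and their Applications}, 127(11):3754--3775, 2017.

\bibitem{GHW}
A.~Garavaglia, R.~van~der Hofstad, and G.~Woeginger.
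The dynamics of power laws: Fitness and aging in preferential attachment trees.
{\em Journal of Statistical Physics}, 168:1137--1179, 2017.

\bibitem{Janson}
S.~Janson.
Functional limit theorems for multitype branching processes and generalized P\'olya urns.
{\em Stochastic Processes and their Applications}, 110(2):177--245, 2004.

\bibitem{Kad}
I.~Kaddouri, Z.~Naulet, and \'E.~Gassiat.
On the impossibility of detecting a late change-point in the preferential attachment random graph model.
arXiv:2407.18685, 2024.

\bibitem{Lai}
T.~L. Lai.
Information bounds and quick detection of parameter changes in stochastic systems.
{\em IEEE Transactions on Information Theory}, 44(7):2917--2929, 1998.

\bibitem{Liang}
Q.~Liang, R.~van~der Hofstad, and N.~Litvak.
Likelihood-based anomaly detection in preferential attachment networks.
arXiv:2608.05182, 2026.

\bibitem{Narens}
L.~Narens.
A theory of ratio magnitude estimation.
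{\em Journal of Mathematical Psychology}, 40(2):109--129, 1996.

\bibitem{Nerman}
O.~Nerman.
On the convergence of supercritical general (C-M-J) branching processes.
{\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 57:365--395, 1981.

\bibitem{Rogozin}
B.~A. Rogozin.
An estimate for concentration functions.
{\em Theory of Probability and its Applications}, 6(1):94--97, 1961.

\bibitem{RTV}
A.~Rudas, B.~T\'oth, and B.~Valk\'o.
Random trees and general branching processes.
{\em Random Structures \& Algorithms}, 31(2):186--202, 2007.

\bibitem{VW}
A.~W. van~der Vaart and J.~A. Wellner.
{\em Weak Convergence and Empirical Processes}.
Springer, 1996.

\bibitem{Wan}
P.~Wan, T.~Wang, R.~A. Davis, and S.~I. Resnick.
Fitting the linear preferential attachment model.
{\em Electronic Journal of Statistics}, 11(2):3738--3780, 2017.

\end{thebibliography}

\appendix
\section{Proofs}

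Throughout, $N(t)$ is the number of nodes born by time $t$. The positive constants $c$ and $C$ may change from line to line.

\subsection{Proof of Theorem~\ref{thm:spurious}}\label{app:spurious}

\begin{proof}
Write $\eta_\pm=1\pm\varepsilon$. Start the two initial nodes at time $0$, and let each node $v$ give birth at rate $\eta_v(D_v+\delta)$. The left side of \eqref{eq:roots} is positive at $\eta_-$ and negative at $\eta_+$, so $\eta_-<\mu<\eta_+<\lambda$. Since $\delta<0$, we have $\rho>1/2$ for small $\varepsilon$. Fix $\omega\in(\lambda/2,\mu)$.

\emph{Step 1: the population size.} We claim that there are random variables $W_1>0$ and $W_2\neq0$ such that, almost surely,
\begin{equation}\label{eq:N}
N(s)=W_1e^{\lambda s}+W_2e^{\mu s}+O(e^{\omega s})\qquad\text{uniformly in }s\in\mathbb R.
\end{equation}
For $s<0$ the bound is automatic, because $N(s)=0$ and $\omega<\mu$.

Let $Y_\pm(s)$ be the sum of $D_v+\delta$ over the nodes with fitness $\eta_\pm$, so that $Y_-+Y_+=(2+\delta)N$. At rate $\eta_iY_i$, the coordinate $Y_i$ increases by $1$ and a uniformly chosen coordinate increases by $1+\delta$. Put $q_\pm(z)=\eta_\pm/(z-\eta_\pm)$. Equation \eqref{eq:roots} is equivalent to $(1+\delta)(q_-(z)+q_+(z))/2=1$, and $\eta_i(q_i(z)+1)=zq_i(z)$. Hence, for $z\in\{\lambda,\mu\}$,
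\[
M_z(s)=e^{-zs}\left(q_-(z)Y_-(s)+q_+(z)Y_+(s)\right)
\]
is a local martingale. As $q_\pm(\lambda)>0$, we obtain $\EE N(s)\leq Ce^{\lambda s}$. The jumps of $M_z$ have size at most $Ce^{-zs}$ and occur at rate at most $CN(s)$. Since $2z>\lambda$, the process $M_z$ is an $L^2$-bounded martingale, and
\[
\EE\sup_{s'\geq s}|M_z(s')-M_z(s)|^2\leq Ce^{(\lambda-2z)s}.
\]
Chebyshev's inequality and the Borel--Cantelli lemma along the integers give $M_z(s)-M_z(\infty)=O(e^{(\omega-z)s})$ almost surely.

The vector $q(\lambda)$ has distinct positive coordinates, and the coordinates of $q(\mu)$ have opposite signs. So $(1,1)$ is a linear combination of them with both coefficients nonzero. This gives \eqref{eq:N}, where $W_1\geq0$ and $W_2$ are nonzero multiples of $M_\lambda(\infty)$ and $M_\mu(\infty)$.

It remains to show that $M_z(\infty)\neq0$ almost surely. Given the state at time $\sigma_k$, the branching property gives $M_z(\infty)=e^{-z\sigma_k}\sum_{v\leq k}V_v$. The $V_v$ are independent, and the law of $V_v$ depends only on the fitness and degree of $v$. Each of these laws is nondegenerate, being that of the $L^2$ limit of a nonconstant martingale. At least $k/2$ nodes have degree at most $2$, so at least $k/8$ of the $V_v$ share one of four fixed laws. By the Kolmogorov--Rogozin inequality \cite{Rogozin}, the largest atom of a sum of $l$ i.i.d.\ nondegenerate variables is $O(l^{-1/2})$. Hence $\PP(M_z(\infty)=0)\leq Ck^{-1/2}$ for all $k$, and the claim follows.

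\emph{Step 2: the score.} Let $\Gamma_d$ be the distribution function of the age $X_d$ at which a node $v\geq3$ has its $d$-th child. Its density is at most $\eta_+(1+\delta)\leq2$, and for $z>0$,
\begin{equation}\label{eq:psi}
\psi_d(z):=\EE e^{-zX_d}=\EE\prod_{i=1}^d\frac{\eta_v(i+\delta)}{\eta_v(i+\delta)+z}=O\left(d^{-z/\eta_+}\right).
\end{equation}
The life of $v$ is independent of the earlier lives, which determine $\sigma_v$. For fixed $s$ and $d$, the terms of
\[
\sum_{v=3}^n\left(1_{\{\sigma_v+X_{v,d}\leq s\}}-\Gamma_d(s-\sigma_v)\right)
\]
are therefore martingale differences bounded by $1$. Apply Azuma's inequality with a union bound over $d\leq n$ and $s\in\{i/n:0\leq i\leq n^2\}$, and use monotonicity between grid points. With probability tending to one, the sum is at most $2\sqrt n\log n$ in absolute value for all $d\leq n$ and $s\leq n$.

By \eqref{eq:N}, uniformly in $d$,
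\[
\sum_v\Gamma_d(s-\sigma_v)=\int N(s-u)\,d\Gamma_d(u)=W_1e^{\lambda s}\psi_d(\lambda)+W_2e^{\mu s}\psi_d(\mu)+O\left(e^{\omega s}\psi_d(\omega)\right).
\]
At $s=\sigma_k$, \eqref{eq:N} also gives $W_1e^{\lambda\sigma_k}=k-W_2(k/W_1)^\rho+o(k^\rho)$.

The score $u_k=\ell_{(0,k]}'$ can be written as
\[
u_k(x)=\sum_{d\leq n}\frac1{d+x}\sum_{v=3}^n1_{\{\sigma_v+X_{v,d}\leq\sigma_k\}}-\frac{k}{2+x}+O(\log n),
\]
where the error accounts for the two initial nodes. Put $\Psi_x(z)=\sum_{d\geq1}\psi_d(z)/(d+x)$. We substitute the estimates above and extend the sum to all $d$, which costs $o(n^\rho)$ by \eqref{eq:psi} and $\lambda>\eta_+$. Since $\sqrt n\log^2n=o(n^\rho)$, we obtain
\begin{equation}\label{eq:score}
u_k(x)=k\left(\Psi_x(\lambda)-\frac1{2+x}\right)+W_2\left(\frac k{W_1}\right)^\rho\left(\Psi_x(\mu)-\Psi_x(\lambda)\right)+o_p(n^\rho)
\end{equation}
for $k\in\{\lfloor nt\rfloor,n\}$, uniformly in $x\in[\delta_-,\delta_+]$.

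\emph{Step 3: the likelihood ratio.} Since $\lambda>\eta_+$, we have $\psi_d(\lambda)\leq(1+\delta)/(d+1+\delta)$. By dominated convergence, as $\varepsilon\to0$,
\[
\Psi_x(\lambda)-\frac1{2+x}\to\sum_{d\geq1}\frac1{d+x}\prod_{i=1}^d\frac{i+\delta}{i+2+2\delta}-\frac1{2+x}.
\]
This is the limiting score under PA$(\delta)$. By \cite[Lemma 4]{GV}, it is positive for $x<\delta$ and negative for $x>\delta$. For small $\varepsilon$, the uniform limit of $u_n/n$ is thus positive near $\delta_-$ and negative near $\delta_+$. With probability tending to one, a maximizer $\hat\delta$ of $\ell_{(0,n]}$ stays a fixed distance from both endpoints and satisfies $u_n(\hat\delta)=0$.

Let $k=\lfloor nt\rfloor$. By \eqref{eq:score},
\[
u_k(\hat\delta)=u_k(\hat\delta)-\frac knu_n(\hat\delta)=\frac{W_2}{W_1^\rho}(t^\rho-t)\left(\Psi_{\hat\delta}(\mu)-\Psi_{\hat\delta}(\lambda)\right)n^\rho+o_p(n^\rho).
\]
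Each $\psi_d$ is strictly decreasing, so $\Psi_x(\mu)-\Psi_x(\lambda)\geq(\psi_1(\mu)-\psi_1(\lambda))/(1+\delta_+)>0$. Finally, $|\ell''_{(0,k]}|\leq Cn$ on the parameter interval. With probability tending to one, the point $x=\hat\delta+u_k(\hat\delta)/(Cn)$ lies in this interval, and then
\[
-2\log\Lambda_k\geq2\left(\ell_{(0,k]}(x)-\ell_{(0,k]}(\hat\delta)\right)\geq\frac{u_k(\hat\delta)^2}{Cn}.
\]
The theorem follows with $\zeta=cW_2^2W_1^{-2\rho}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:delay}}\label{app:delay}

Choose $j\in\{2,\dots,J\}$ with $|\theta_j-1|=\Delta$, and write $Z_k=Z_k^{(j)}$. The main step is a lower bound on the drift of the signs after the change. It is proved in Appendix~\ref{app:drift}.

\begin{lemma}\label{lem:drift}
Assume \eqref{eq:regular} and \eqref{eq:change}, with $m\geq\gamma n$ and $\tau\geq m+\gamma n$. There are positive constants $c_0,c,C,n_0$, depending only on $L,J,\beta,\gamma$, such that for $n\geq n_0$ and $1\leq w\leq\min(c_0n,n-\tau)$,
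\[
\PP\left(\left|\sum_{k=\tau+1}^{\tau+w}Z_k\right|\geq c\Delta w-C\sqrt w\right)\geq1-\beta.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
Up to node $\tau$, the edge list has the same law as without the change. Hence $\PP(\nu\leq\tau)\leq\alpha$ by Corollary~\ref{cor:level}.

Let $w$ be as in Lemma~\ref{lem:drift}, and suppose that $\nu>\tau+w$. The nonzero $Z_k$ with $\tau<k\leq\tau+w$ occupy at most $w$ consecutive positions of the sign sequence. These positions split into dyadic blocks, at most two of each length, and none of the blocks raised an alarm. Since $b_j(r)^2\leq Cr\log(en/w)\log(ew/r)$ for $r\leq w$,
\[
\left|\sum_{k=\tau+1}^{\tau+w}Z_k\right|\leq2\sum_{r=2^l\leq w}b_j(r)\leq C\sqrt{w\log(en/w)}.
\]
On the event of Lemma~\ref{lem:drift}, this implies
\begin{equation}\label{eq:contra}
\Delta^2w\leq C_3\log(en/w),
\end{equation}
where $C_3$ depends only on $L,J,\alpha,\beta,\gamma$.

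Take $C_1>\max(C_3,e)$. Then take $C_2\geq e$ so large that $n\Delta^2\geq C_2$ implies $n\geq n_0$ and $w(\Delta)\leq\min(c_0,\gamma)n$. This is possible because $\Delta\leq L$ and $(\log y)/y\to0$. For $w=w(\Delta)$ we have $w\geq e\Delta^{-2}$, so
\[
C_3\log(en/w)\leq C_3\log(n\Delta^2)<\Delta^2w.
\]
This contradicts \eqref{eq:contra}. Hence $\PP(\nu>\tau+w(\Delta))\leq\beta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

\begin{proof}
We construct the changed and the unchanged network together. Give every potential node its rate functions, a sign, and an independent unit-rate Poisson process on $\mathbb R\times[0,\infty)$. A point $(t,y)$ with $t>\sigma_m$ produces a child if the node is already born and $y$ is at most its current rate. Both networks use the same random input, so they agree up to time $\sigma_\tau$. A superscript $0$ refers to the unchanged network.

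Call a starter \emph{early} if its label is at most $\tau$, and \emph{late} otherwise. The early starters are the same in both networks. In each of Steps 1--5, the constants can be chosen so that the conclusions fail with probability at most $\beta/5$. We take $n_0$ large and $c_0$ small in terms of these constants.

\emph{Step 1: time scales.} When there are $k\in[m,n]$ nodes, the total birth rate lies between $\gamma n/L^2$ and $2L^2n$. The time needed for $l$ births is therefore stochastically bounded above and below by constant multiples of $E_l/n$, where $E_l$ is a sum of $l$ standard exponential variables. The family $(E_l/l)_{l\geq1}$ is tight in $(0,\infty)$. With $m'=m+\lfloor\gamma n/2\rfloor$, we obtain
\begin{equation}\label{eq:times}
\sigma_\tau-\sigma_{m'}\geq c,\qquad\sigma_\tau-\sigma_m\leq C,\qquad\frac{cw}n\leq\sigma_{\tau+w}-\sigma_\tau\leq\frac{Cw}n\leq1.
\end{equation}
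Each of the nodes $m+1,\dots,m'$ is a starter with conditional probability at least $\gamma/(2L^4)$. So at least $cn$ starters have label at most $m'$.

\emph{Step 2: late starters.} The changed network satisfies $H_0(\tau)$. The late starters form an $\HH_\tau$-measurable subset of the starters defined with $\tau$ in place of $m$. By the remark after Theorem~\ref{thm:signs}, their recorded signs are an initial segment of a sequence of independent uniform signs. At most $w$ of them are recorded by node $\tau+w$. By Kolmogorov's maximal inequality, their sum is at most $C\sqrt w$ in absolute value.

\emph{Step 3: balance in the unchanged network.} A route is completed by $j+1$ successive births. The nodes giving these births have degrees
\[
1,1,2,\dots,j\quad\text{if }\kappa_a=+1,\qquad\qquad1,2,\dots,j,1\quad\text{if }\kappa_a=-1.
\]
If exactly $j$ of the births have occurred by time $t$, let $g_a(t)$ be the current rate of the last birth, without the factor $\theta_j$. Otherwise let $g_a(t)=0$. Put
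\[
A(t)=\sum_{a\text{ early}}g_a(t)1_{\{\kappa_a=+1\}},\qquad B(t)=\sum_{a\text{ early}}g_a(t)1_{\{\kappa_a=-1\}},
\]
and define $g_a^0$, $A^0$ and $B^0$ likewise.

Condition on $\HH_m^0$. The pairs $(\kappa_a,g_a^0)$ of the starters of the unchanged network are independent. By \eqref{eq:regular}, each $g_a^0$ is right-continuous, with total variation at most $3LJ$. Since $g_a^0$ is the intensity of completing the route, its conditional mean given $\kappa_a$ is a density of the completion time. By the proof of Theorem~\ref{thm:signs}, the densities for the two signs agree almost everywhere. Both are right-continuous, so they agree everywhere. Denote them by $p(t-\sigma_a)$. Every birth on a route has rate between $1/L$ and $LJ$, whence
\begin{equation}\label{eq:density}
p(u)\geq\frac1L\cdot\frac{(u/L)^j}{j!}e^{-LJu},\qquad u\geq0.
\end{equation}

The early starters form an initial segment, of random length at most $n$, of the starters of the unchanged network. Lemma~\ref{lem:maximal} below is uniform over such segments. With $P(t)=\frac12\sum_{a\text{ early}}p(t-\sigma_a)$, it gives
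\[
\sup_t\left(|A^0(t)-P(t)|+|B^0(t)-P(t)|\right)\leq C\sqrt n.
\]
On the event of Step 1, the bound \eqref{eq:density}, applied to the starters with label at most $m'$, gives $P(t)\geq cn$ on $[\sigma_\tau,\sigma_\tau+1]$. Thus
\begin{equation}\label{eq:balance}
A^0(t)\geq cn\quad\text{and}\quad|A^0(t)-B^0(t)|\leq C\sqrt n\qquad\text{for }t\in[\sigma_\tau,\sigma_{\tau+w}].
\end{equation}

\emph{Step 4: comparison of the two networks.} Call an early starter \emph{perturbed} once a Poisson point advances its route in one network but not in the other. Until then, the route is at the same stage in both networks, the nodes on it have the same ages, and $g_a=g_a^0$. The node due to give the next birth has degree at most $J$, so its two rates differ by at most $LJ\Delta$. The expected number of starters perturbed by time $\sigma_\tau+Cw/n$ is therefore at most $n\cdot LJ\Delta\cdot Cw/n$. By Markov's inequality and \eqref{eq:times},
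\begin{equation}\label{eq:coupling}
|A(t)-A^0(t)|+|B(t)-B^0(t)|\leq C\Delta w\qquad\text{for }t\in[\sigma_\tau,\sigma_{\tau+w}].
\end{equation}

\emph{Step 5: the drift.} Let $S$ be the contribution of the early starters to $\sum_{k=\tau+1}^{\tau+w}Z_k$. After $\sigma_\tau$, they produce positive signs at rate $\theta_jA$ and negative signs at rate $B$. So
\[
S-\int_{\sigma_\tau}^{\sigma_{\tau+w}}\left(\theta_jA(t)-B(t)\right)dt
\]
is the terminal value of a martingale with quadratic variation at most $w$. By Chebyshev's inequality, it is at most $C\sqrt w$ in absolute value.

Write $\theta_jA-B=(\theta_j-1)A+(A-B)$. By \eqref{eq:balance} and \eqref{eq:coupling}, on the range of integration,
\[
\operatorname{sgn}(\theta_j-1)\,(\theta_jA-B)\geq\Delta(cn-C\Delta w)-C\sqrt n-C\Delta w\geq\tfrac c2\Delta n-C\sqrt n.
\]
The last inequality uses $\Delta\leq L$ and $w\leq c_0n$. Integrating and using \eqref{eq:times}, we get
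\[
|S|\geq c\Delta w-Cw/\sqrt n-C\sqrt w.
\]
Since $w/\sqrt n\leq\sqrt w$, this bound and Step 2 prove the lemma.
\end{proof}

\subsection{Supporting lemma for the proof of Lemma~\ref{lem:drift}}

The following is a version of a standard bound for monotone processes; see \cite{VW} for the symmetrization and L\'evy inequalities.

\begin{lemma}\label{lem:maximal}
Let $\xi_1,\dots,\xi_n$ be independent random right-continuous functions on $\mathbb R$, each vanishing near $-\infty$ and having total variation at most $V$. Then
\[
\EE\max_{l\leq n}\sup_t\left|\sum_{i\leq l}\left(\xi_i(t)-\EE\xi_i(t)\right)\right|\leq16V\sqrt n.
\]
\end{lemma}

\begin{proof}
By the Jordan decomposition and scaling, it suffices to prove the bound $8\sqrt n$ for nondecreasing $\xi_i$ with values in $[0,1]$. Let $\epsilon_i$ be independent uniform signs. By symmetrization and L\'evy's inequality, the left side is at most $4\,\EE\sup_t|\sum_{i\leq n}\epsilon_i\xi_i(t)|$.

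Let $U_i$ be independent and uniform on $(0,1)$. By Jensen's inequality, replacing $\xi_i(t)$ by $1_{\{U_i\leq\xi_i(t)\}}$ can only increase this expectation. The sets $\{i:U_i\leq\xi_i(t)\}$ are nested in $t$ and independent of the signs. So the supremum is at most the maximum modulus of a simple random walk of length $n$, whose mean is at most $2\sqrt n$ by Doob's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
A node after $\tau$ that attaches to a node of degree $D$ contributes the factor
\[
\frac{(D+\delta_2)(2+\delta_1)}{(D+\delta_1)(2+\delta_2)}
\]
to the likelihood ratio of $\PP_\tau$ to $\PP_\infty$. Under $\PP_\infty$, this factor has conditional mean $1$. It differs from $1$ by at most $C_4|\delta_1-\delta_2|$, where $C_4\geq1$ depends only on $\delta_\pm$. Hence the likelihood ratio $R$ of the edges up to $\tau+w$ satisfies
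\[
\EE_\infty R^2\leq\exp(C_4^2yw/n).
\]
Taking $w=n-\tau$ and using $\EE_\infty|R-1|\leq(\EE_\infty R^2-1)^{1/2}$ proves the first claim.

For the second, let $c=1/(2C_4^2)$ and $w=\lfloor cn(\log y)/y\rfloor$, so that $w\leq n/4$. If $w=0$, there is nothing to prove. Otherwise, there are at least $n/(5w)$ integers $\tau\in[n/2,3n/4]$ for which the events $\{\tau<\nu'\leq\tau+w\}$ are disjoint. One of these events has $\PP_\infty$-probability at most $5w/n$. It depends only on the edges up to $\tau+w$ and on the independent randomization. By the Cauchy--Schwarz inequality,
\[
\PP_\tau(\tau<\nu'\leq\tau+w)\leq\left(\frac{5w}n\,\EE_\infty R^2\right)^{1/2}\leq\left(\frac{5c\log y}{y}\,y^{1/2}\right)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete}}\label{app:complete}

We use the following representation theorem.

\begin{theorem}[Debreu \cite{Debreu}]\label{thm:debreu}
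Let $I$ be a set, and let $\pi:I\times I\to[0,1]$ satisfy $\pi(a,b)+\pi(b,a)=1$. Suppose that
\begin{itemize}
\item[(a)] $\pi(a,b)\leq\pi(c,d)$ if and only if $\pi(a,c)\leq\pi(b,d)$;
\item[(b)] whenever $\pi(b,a)\leq q\leq\pi(c,a)$, there is $d\in I$ with $\pi(d,a)=q$.
\end{itemize}
Then there is $\varphi:I\to\mathbb R$ such that $\pi(a,b)\leq\pi(c,d)$ if and only if $\varphi(a)-\varphi(b)\leq\varphi(c)-\varphi(d)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
\emph{Level.} Group all starters, observed or not, in order of birth. The groups are $\HH_m$-measurable, and under $H_0(m)$ their lives are conditionally i.i.d. The Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL}, applied to lower orthants, shows that the empirical distribution function of $(X_1,\dots,X_{r_n})$ in one group is uniformly within $e_n$ of the true one, except with probability
\[
8(h_n+1)^{r_n}e^{-h_ne_n^2/32}=\alpha/n.
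\]
Only the first $n$ groups can matter. With probability at least $1-\alpha$, the true law $Q$ and the times $x_k=\sigma_k$ therefore satisfy \eqref{eq:fit}.

\emph{Part (i).} Measure time by $\varphi$, and put $\bar u=\varphi(T-)-\varphi(0+)\leq\infty$. For $u<\bar u$, the law of the part of a life up to age $u$ is the same for all birth times $s$ with $\varphi(s)+u<\varphi(T-)$. These laws are consistent in $u$. They define a law $Q$ of lives with no births at ages $\bar u$ or above, and its marginals have no finite atoms.

Apply $\varphi$ to the birth times of the starters born before $T$, delete the other starters, and give the first $m$ nodes earlier birth times in their original order. Let the starters and their descendants have i.i.d.\ lives with law $Q$. This network satisfies $H_0(m)$, and before time $\varphi(T-)$ it has the law of the original network measured by $\varphi$. The two can thus be coupled so that their first $n$ nodes form the same edge list on $\{\sigma_n<T\}$. This proves (i).

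\emph{Part (ii).} Suppose that, along a subsequence, a fit exists with probability bounded away from zero. We show that the mechanism is homogeneous up to a clock.

We first claim that for every finite $S\subset(0,T)$, every $r_0$ and every $\epsilon>0$, there are a nondecreasing $x:S\to\mathbb R$ and a law $Q$ such that
\begin{equation}\label{eq:approx}
\left|Q_r\left(x(t_1)-x(s),\dots,x(t_r)-x(s)\right)-F_r(s;t_1,\dots,t_r)\right|\leq\epsilon
\end{equation}
for all $r\leq r_0$ and all $s,t_1,\dots,t_r\in S$ with $s\leq t_i$. If some $t_i=s$, both terms vanish, so assume that $t_i>s$ for all $i$.

Take a small $h>0$. With probability tending to one, for each $s\in S$ there is a full group born in $(s-h,s)$ and another born in $(s,s+h)$. Let $B$ and $B'$ be the first such groups, and let $k_i=N(t_i)$. With probability tending to one, these groups are observed and $m<k_i<n$. The members of a group are independent given $\HH_m$. By Chebyshev's inequality and the continuity of $F_r$, both $\hat F_B(\mathbf k)$ and $\hat F_{B'}(\mathbf k)$ are within $\epsilon/2$ of $F_r(s;t_1,\dots,t_r)$, again with probability tending to one.

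For some $n$ with $e_n\leq\epsilon/2$, there is thus an outcome on which these finitely many events all occur and a fit exists. Put $x(t)=x_{N(t)}$. Since $x_{B^+}\leq x(s)\leq x_{(B')^-}$, the inequalities \eqref{eq:fit} give
\[
\hat F_{B'}(\mathbf k)-e_n\leq Q_r(x_{\mathbf k}-x(s))\leq\hat F_B(\mathbf k)+e_n,
\]
which proves \eqref{eq:approx}.

Next we construct the clock. Define $\Phi(s,t)=F_1(s;t)$ for $s\leq t$, and $\Phi(s,t)=-F_1(t;s)$ for $s>t$. By \eqref{eq:approx}, $\Phi(s,t)$ is within $\epsilon$ of a nondecreasing function of $x(t)-x(s)$, namely $u\mapsto Q_1(u)-Q_1(-u)$. Suppose that $\Phi(a,b)<\Phi(c,d)$. For small $\epsilon$, this forces $x(b)-x(a)<x(d)-x(c)$. Equivalently, $x(c)-x(a)<x(d)-x(b)$, and so $\Phi(a,c)\leq\Phi(b,d)+2\epsilon$. Letting $\epsilon\to0$, we find that
\begin{equation}\label{eq:quad}
\Phi(a,b)<\Phi(c,d)\quad\Longrightarrow\quad\Phi(a,c)\leq\Phi(b,d).
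\end{equation}

This implies that $F_1(s;t)$ is strictly decreasing in $s$. Indeed, suppose that $s<s'\leq t$ and $F_1(s;t)\leq F_1(s';t)$. For $t'>t$ we then have $\Phi(s,t)<\Phi(s',t')$, so \eqref{eq:quad} gives $0<\Phi(s,s')\leq\Phi(t,t')$. The right side tends to $0$ as $t'\downarrow t$, a contradiction.

Hence $\Phi$ is continuous and strictly increasing in its second argument on all of $(0,T)$. Increasing $d$ slightly in \eqref{eq:quad} and passing to the limit shows that $\Phi(a,b)\leq\Phi(c,d)$ implies $\Phi(a,c)\leq\Phi(b,d)$. Exchanging $b$ and $c$ gives the converse. So $\pi(a,b)=(1-\Phi(a,b))/2$ satisfies condition (a) of Theorem~\ref{thm:debreu}, and (b) holds by the intermediate value theorem. We obtain $\varphi$ with
\begin{equation}\label{eq:clock}
\Phi(a,b)\leq\Phi(c,d)\quad\Longleftrightarrow\quad\varphi(b)-\varphi(a)\leq\varphi(d)-\varphi(c).
\end{equation}
Thus $\varphi$ is strictly increasing. Being monotone, it has a point of continuity, so there are $c<d$ with $\varphi(d)-\varphi(c)$ arbitrarily small. For any $a$ and all $b$ close to $a$, we have $|\Phi(a,b)|\leq\Phi(c,d)$, and hence $|\varphi(b)-\varphi(a)|\leq\varphi(d)-\varphi(c)$. So $\varphi$ is continuous.

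Finally, suppose that $\varphi(t_i)-\varphi(s)=\varphi(t_i')-\varphi(s')\geq0$ for $i\leq r$. By \eqref{eq:clock}, $\Phi(s,t_i)<\Phi(s',t_i'+h)$ for small $h>0$. For small $\epsilon$, \eqref{eq:approx} then forces $x(t_i)-x(s)<x(t_i'+h)-x(s')$ for every $i$. Since $Q_r$ is nondecreasing, a second use of \eqref{eq:approx} gives
\[
F_r(s;t_1,\dots,t_r)\leq F_r(s';t_1'+h,\dots,t_r'+h)+2\epsilon.
\]
Let $\epsilon\to0$ and then $h\to0$. By symmetry, $F_r(s;t_1,\dots,t_r)=F_r(s';t_1',\dots,t_r')$. The mechanism is therefore homogeneous up to the clock $\varphi$, which proves (ii).
\end{proof}

\end{document}
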